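# A SHORT PROOF OF THE FACET THEOREMS FOR THE RELAXED REST SHIFT POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felici and Gentile gave three classes of facet inducing inequalities for the polytope of rest shifts in a cyclic staff roster. We give one short proof for all three classes, for rosters with at least three weeks. Overwriting two consecutive weeks with a fixed pattern confines the problem to those two weeks, after which each class takes a few lines. The dimension of the polytope is not needed. We also determine which of their three facet theorems hold for one and two weeks. Finally, we show that for three or more weeks two further inequalities, which they attach to the second class, do not induce facets.

*Key words:* Integer Programming, Facets, Cyclic Rosters, Rest Shifts.

## 1. Introduction

This paper concerns the *Relaxed Rest Shift Subproblem* (RRSS), which Felici and Gentile [2] obtain from a staff rostering model by keeping only the rules on days off.

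A roster for $n$ staff members is a table of $n$ weeks, read cyclically (see Figure 1). It must obey three rules:

- each week contains two rest days;
- no run of working days is longer than five;
- among any four successive Sundays, at least one is a rest day.

| Week | MON | TUE | WED | THU | FRI | SAT | SUN |
|---|---|---|---|---|---|---|---|
| 1 | OFF | | | | | OFF | |
| 2 | | OFF | | | | | OFF |
| 3 | OFF | OFF | | | | | |

Figure 1: The roster $16|27|12$, in the notation of Section 3

The main polyhedral result of [2] is that three classes of inequalities induce facets of the polytope $\mathcal P$ of RRSS (Theorems 4.3, 4.5 and 4.6 there). We prove it for $n\ge3$, for all six inequalities per week listed in (13) of [2]. No bound on $n$ is stated in [2], but one is necessary. For $n=2$ we prove the first two of those theorems and disprove the third. For $n=1$ we disprove all three.

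The proof rests on one observation. Take any roster and any two consecutive weeks. Move the rest days of the first to Monday and Sunday, and those of the second to Saturday and Sunday. The result is again a roster, and it is tight for every inequality of the three classes located on those weeks. This single operation eliminates the rest of the table from the facet proof.

Section 2 describes earlier work and Section 3 fixes the model and the notation. Section 4 contains the whole proof for $n\ge3$. Section 5, which that proof does not use, treats short rosters, the two inequalities that are not facet inducing, and the dimension.

## 2. Literature review

The model and all the inequalities are due to Felici and Gentile. Their report [2] first computes $\dim\mathcal P$. It then determines the coefficients of a facet containing the given face, type by type and separately for each class. The tight solutions needed in the three facet proofs are specified by their properties, and their construction is left to the reader. A journal version appeared as [3]. We have not been able to consult its proofs, so our numbering, comparisons and corrections refer to [2].

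We retain two things from [2]: the indirect method for proving facets (see [8]), and the padding of a short pattern with a repeated week. What we add is the overwriting step. It replaces the search for exchanges in all the other weeks and serves the three classes at once. Every roster we use is written down.

Our reduction to two weeks is in the spirit of the zero-lifting theorems for the Boolean quadric polytope [6] and for multilinear polytopes [1]. Those theorems concern unconstrained binary variables and do not apply directly to $\mathcal P$. Complementing the variables in a product is a standard symmetry from [6]. The last steps of Theorems 4.5 and 4.7 are the familiar propagation of equations $\beta_a+\beta_b=0$ along the edges of a graph, as in the study of edge polytopes [5].

Binary sequences with bounded runs are studied polyhedrally in [7], and in the cyclic case in [4], without the weekly and Sunday rules. No result of the works cited in this section is assumed below.

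## 3. Integer Programming Formulation

The $7n$ cells of the table are indexed modulo $7n$, and the days of a week by $1,\dots,7$, starting from Monday. Let $W(p)$ be the set of cells of week $p$. Let $S(p)$ be the set of Sundays of weeks $p,\dots,p+3$, taken modulo $n$.

### Rest Shift Constraints

A *roster* is a binary vector $(x,y)$ that satisfies, for all weeks $p$ and cells $c$,

$$\sum_{c\in W(p)}x_c=2, \tag{1}$$

$$\sum_{c\in S(p)}x_c\ge1, \tag{2}$$

$$\sum_{i=0}^{5}x_{c+i}\ge1, \tag{3}$$

$$y_c\le x_c,\qquad y_c\le x_{c+1},\qquad x_c+x_{c+1}-1\le y_c. \tag{4}$$

Here $x_c=1$ marks a rest day, and (4) means $y_c=x_cx_{c+1}$. The polytope $\mathcal P$ is the convex hull of the rosters. The variables on day $i$ of a week $B$ are written $x_i(B)$ and $y_i(B)$, so $y_7(B)$ links $B$ to the next week.

### Rosters as Sequences of Weeks

By (1), a week is a pair of rest days $a<b$, which we write $ab$. It is *compact* if $b=a+1$ and *split* otherwise.

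Constraint (3) says that successive rest days are at most six cells apart. Inside a week this always holds. At the *join* between a week $ab$ and the next week $a'b'$ the distance is $7+a'-b$, so (3) is equivalent to

$$a'<b\quad\text{at every join.} \tag{5}$$

For the join following a Sunday $c$, put

$$z=(1-x_c)(1-x_{c+1})=1-x_c-x_{c+1}+y_c. \tag{6}$$

Thus $z=0$ when the earlier week contains 7 or the later week contains 1, and $z=1$ otherwise. Two facts suffice to check the feasibility of the rosters in Section 4:

- a join with $z=0$ satisfies (5);
- for $n\ge3$, constraint (2) holds whenever at most two weeks miss day 7.

We write $A|B$ or $A|B|C$ for a sequence with these weeks in consecutive positions and $17$ in all other positions. For $n\ge3$, the sequence $ab|a'b'$ is therefore a roster exactly when $a'<b$.

## 4. Facets of the Relaxed Rest Shift Subproblem

Throughout this section $n\ge3$. The *slack* of an inequality is its right hand side minus its left hand side. A roster is *tight* if the slack is 0 and *loose* if it is 1. We use the indirect method in the following form.

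**Proposition 4.1.** *Suppose that every roster is tight or loose for an inequality, and that both kinds occur. If every affine function vanishing on the tight rosters is constant on the loose ones, then the inequality induces a facet of $\mathcal P$.*

*Proof:* The inequality induces a nonempty proper face, which lies in some facet $\{f=0\}\cap\mathcal P$ with $f$ affine. By hypothesis $f$ is a multiple of the slack on all rosters, hence on $\mathcal P$. The multiple is nonzero because a facet is proper, so the two faces coincide. □

Fix two consecutive positions in the table, called the *window*. We denote the weeks occupying them by $A$ and $B$, and the quantity (6) at the join between them by $z$.

**Proposition 4.2.** *Let $f$ be an affine function that vanishes on every roster whose window is $(17,67)$, $(27,12)$ or $(16,23)$. Then there are functions $g,h$ of one week and numbers $\lambda,\beta_1,\dots,\beta_7$ such that, on every roster,*

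$$f=g(A)+h(B)+\lambda z, \tag{7}$$

*and $h(ab)=\beta_a+\beta_b$ for every split week $ab$.*

*Proof:* Let $z^-$ and $z^+$ be the quantities (6) at the joins before $A$ and after $B$. Use (6) to eliminate the $y$ variables at the three joins that touch the window, and group the terms:

$$f=g(A)+h(B)+\lambda z+\lambda^-z^-+\lambda^+z^++\rho.$$

Here $g$ and $h$ are linear in the variables $x_1,\dots,x_7,y_1,\dots,y_6$ of their weeks, and $\rho$ depends only on the weeks outside the window. Since $y_1,\dots,y_6$ vanish on a split week, $h$ has the stated form.

Take any roster and overwrite its window with $(17,67)$. Now $z^-=z=z^+=0$ and no Sunday rest has been lost, so the result is a roster. The value of $\rho$ has not changed, hence $\rho=-g(17)-h(67)$. Thus $\rho$ is constant, and we absorb it into $g$.

The rosters $17|27|12$ and $16|27|12$, placed so that the window is $(27,12)$, both have $z^+=0$ and have different values of $z^-$. Hence $\lambda^-=0$. The rosters $16|23|17$ and $16|23|27$, placed so that the window is $(16,23)$, both have $z^-=0$ and have different values of $z^+$. Hence $\lambda^+=0$. □

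The first two classes involve a single week, which we take to be $B$. For them the first week of the window also drops out.

**Proposition 4.3.** *If an affine function $f$ vanishes on every roster in which $B$ is compact, then (7) holds with $g=0$ and $\lambda=0$. That is, $f=h(B)$, with $h(ab)=\beta_a+\beta_b$ on split weeks.*

*Proof:* Proposition 4.2 applies. For every week $A$, the roster $A|12$ gives $g(A)=-h(12)$. So $g$ is constant, and we absorb it into $h$, adding half of it to each $\beta_k$. The rosters $17|23$ and $16|23$ then give $h(23)=0$ and $h(23)+\lambda=0$. □

Since $17|B$ is a roster for every week $B$, all 21 weeks can occur in position $B$.

### Inequalities on one day

The first class, (10) in [2], is

$$y_{j-1}(B)+y_j(B)\le x_j(B),\qquad j=2,\dots,6. \tag{8}$$

**Proposition 4.4.** *A roster is loose for (8) if $B$ is split and contains $j$, and is tight otherwise.*

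*Proof:* The left hand side is 1 if $B$ is compact and contains $j$, and 0 otherwise. □

**Theorem 4.5.** *For $n\ge3$, every inequality (8) induces a facet of $\mathcal P$.*

*Proof:* Let $f$ vanish on the tight rosters. By Proposition 4.3, $f=h(B)$, and $\beta_a+\beta_b=0$ for every split week $ab$ that misses $j$. Choose $m\in\{3,4\}\setminus\{j\}$. The weeks $1m$, $m7$ and $17$ give $\beta_1=\beta_m=\beta_7=0$. Every other day $k\ne j$ forms a split week with 1 or with 7, so $\beta_k=0$. Hence $f=\beta_j$ on all loose rosters, and Proposition 4.1 applies. □

### Inequalities on two adjacent days

The second class is

$$x_j(B)+x_{j+1}(B)-y_j(B)+\sum_{\substack{1\le i\le6\\ |i-j|\ge2}}y_i(B)\le1,\qquad j=1,\dots,6. \tag{9}$$

The case $j=1$ is (11) in [2], and the six cases together are (13) in [2].

**Proposition 4.6.** *A roster is loose for (9) if $B$ is split and misses both $j$ and $j+1$, and is tight otherwise.*

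*Proof:* The first three terms add up to 1 if $B$ meets $\{j,j+1\}$, and to 0 otherwise. The remaining sum is 1 if $B$ is compact and misses $\{j,j+1\}$, and 0 otherwise. □

**Theorem 4.7.** *For $n\ge3$, every inequality (9) induces a facet of $\mathcal P$.*

*Proof:* Let $f$ vanish on the tight rosters. By Proposition 4.3, $f=h(B)$, and $\beta_a+\beta_b=0$ for every split week $ab$ that meets $\{j,j+1\}$. A day outside $\{j-1,\dots,j+2\}$ forms a split week with both $j$ and $j+1$, so $\beta_j=\beta_{j+1}$. Every day $k\notin\{j,j+1\}$ forms a split week with one of them, so $\beta_k=-\beta_j$. Hence $f=-2\beta_j$ on all loose rosters, and Proposition 4.1 applies. □

### Inequalities across a join

The third class, (15) and (16) in [2], consists of

$$y_7(A)+y_6(B)\le x_7(A), \tag{10}$$

$$y_1(A)+y_7(A)\le x_1(B). \tag{11}$$

**Proposition 4.8.** *Let $A=ab$ and $B=a'b'$. A roster is loose for (10) if $b=7$ and $2\le a'\le5$. It is loose for (11) if $a'=1$ and $3\le b\le6$. In all other cases it is tight.*

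*Proof:* Consider (10). If $b<7$, then $a'\le5$ by (5), and all terms vanish. If $b=7$, the left hand side is 1 for $a'\in\{1,6\}$ and 0 otherwise.

Consider (11). If $a'>1$, then $b\ge3$ by (5), and all terms vanish. If $a'=1$, the left hand side is 1 for $b\in\{2,7\}$ and 0 otherwise. □

**Theorem 4.9.** *For $n\ge3$, every inequality (10) and (11) induces a facet of $\mathcal P$.*

*Proof:* Let $f$ vanish on the tight rosters. The three windows of Proposition 4.2 are tight for both inequalities, so (7) holds. Loose rosters exist, namely $17|27$ for (10) and $16|17$ for (11). Take any loose roster, with window $(A,B)$. It has $z=0$, so $f=g(A)+h(B)$ on it.

For (10), the rosters $A|12$, $16|12$ and $16|B$ are tight, with $z=0,0,1$ respectively. The first two give $g(A)=g(16)$, and the third gives $g(16)+h(B)=-\lambda$.

For (11), the rosters $17|B$, $17|27$ and $A|27$ are tight, with $z=0,0,1$ respectively. The first two give $h(B)=h(27)$, and the third gives $g(A)+h(27)=-\lambda$.

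In both cases $f=-\lambda$ on all loose rosters, and Proposition 4.1 applies. □

## 5. Other properties of the polytope

### Rosters with fewer than three weeks

Theorems 4.3, 4.5 and 4.6 of [2] concern, in our numbering, the inequalities (8), the inequality (9) with $j=1$, and the pair (10), (11). Together with Section 4, the next proposition proves each of them for every $n$ for which it is true. For $n\le2$, constraint (2) asks for at least one Sunday rest in the table.

**Proposition 5.1.** *For $n=2$, the inequalities (8), (9) with $j\in\{1,6\}$, and (11) induce facets, while (9) with $2\le j\le5$ and (10) do not. For $n=1$, none of (8) with $j=6$, (9) with $j=1$, and (10) induces a facet.*

*Proof:* Let $n=2$. Propositions 4.1, 4.4, 4.6 and 4.8 remain valid. Every affine function has the form $f=g(A)+h(B)+\lambda z+\lambda'z'$, where $z'$ belongs to the join from $B$ back to $A$ and $h$ is as in Proposition 4.2.

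Take an inequality of the first list, and let $f$ vanish on its tight rosters. Put $a=2$ and $b=6$, except that for (8) we take $a=3$ if $j=2$ and $b=5$ if $j=6$. The rosters $17|17$, $27|17$, $17|1b$ and $27|1b$ are tight. All have $z=0$, and only the last has $z'=1$. Hence $\lambda'=0$, which is (7).

For (11), the proof of Theorem 4.9 now continues unchanged. For (8) and (9), the proof of Proposition 4.3 works with the tight rosters $A|17$, $17|a7$, $16|a7$ in place of $A|12$, $17|23$, $16|23$. The proofs of Theorems 4.5 and 4.7 then continue unchanged.

For (9) with $2\le j\le5$, the choice $A=12$ forces $B=17$, which is loose. So the face lies in the proper face $\{y_1(A)=0\}$, and strictly so, because the latter contains the loose roster $17|17$. For (10), the choice $B=23$ forces $A$ to contain 7, which gives a loose roster. So the face lies in the proper face $\{y_2(B)=0\}$, and strictly so because of $17|27$. Neither face is a facet.

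For $n=1$ the rosters are $17,27,\dots,67$, the vertices of a simplex, so a facet omits exactly one of them. The three inequalities listed omit none, three and four of them, respectively. □

### Two inequalities that do not induce facets

In [2] the second class is extended by the two inequalities (14) there, with the remark that the facet proof carries over. They read

$$x_1(B)+\sum_{i=2}^{6}y_i(B)\le1,\qquad \sum_{i=1}^{5}y_i(B)+x_7(B)\le1. \tag{12}$$

**Proposition 5.2.** *For $n\ge3$, the inequalities (12) are valid but do not induce facets of $\mathcal P$.*

*Proof:* The first is the sum of (9) with $j=1$ and (8) with $j=2$. The second is the sum of (9) and (8), both with $j=6$. The week $B=24$ in the first case, and $B=46$ in the second, is tight for (9) and loose for (8). So each face is strictly contained in a facet induced by (9). □

### The dimension

The dimension formula of [2] follows from the same reduction.

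**Proposition 5.3.** *For $n\ge3$, $\dim\mathcal P=13n$.*

*Proof:* Let $f$ vanish on all rosters, and follow the proofs of Propositions 4.2 and 4.3 with $B$ in any position. The numbers $\lambda^-,\lambda,\lambda^+$ are the coefficients in $f$ of the $y$ variables at three joins, and they are all zero. So $\beta_k$ is the coefficient of $x_k(B)$ plus a constant independent of $k$.

Since $h=0$, the argument of Theorem 4.5 with no excluded day gives $\beta_1=\dots=\beta_7=0$. The value of $h$ on the compact week $\{i,i+1\}$ is then the coefficient of $y_i(B)$, which is therefore zero. Thus $f$ has no $y$ terms, and its $x$ coefficients are constant on each week. So $f=0$ is a combination of the $n$ independent equations (1), and $\dim\mathcal P=14n-n$. □

## References

[1] A. Del Pia and A. Khajavirad, "A polyhedral study of binary polynomial programs," *Mathematics of Operations Research*, vol. 42/2, pp. 389–410, 2017.

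[2] G. Felici and C. Gentile, "A Polyhedral Approach for the Staff Rostering Problem," Report R. 508, IASI-CNR, Rome, September 1999.

[3] G. Felici and C. Gentile, "A Polyhedral Approach for the Staff Rostering Problem," *Management Science*, vol. 50/3, pp. 381–393, 2004.

[4] T. Kalinowski, T. Lidén, and H. Waterer, "Tight MIP formulations for bounded length cyclic sequences," arXiv:1809.01773, 2018.

[5] H. Ohsugi and T. Hibi, "Normal polytopes arising from finite graphs," *Journal of Algebra*, vol. 207, pp. 409–426, 1998.

[6] M. Padberg, "The Boolean quadric polytope: some characteristics, facets and relatives," *Mathematical Programming*, vol. 45, pp. 139–172, 1989.

[7] M. Queyranne and L. Wolsey, "Tight MIP formulations for bounded up/down times and interval-dependent start-ups," *Mathematical Programming*, vol. 164, pp. 129–155, 2017.

[8] L. Wolsey, *Integer Programming*. Wiley, New York, 1998.
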